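# Polyhedral analysis for two-item lot-sizing with one-way substitution beyond two periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the two-item uncapacitated lot-sizing problem with one-way substitution and positive demands, in the space of production and setup variables. Yaman described this polytope for two periods and left open the remaining facets for longer horizons. We give a closed-form description for three periods and a parametric description for any number $n$ of periods. We prove that every instance has at least $n^{(1-o(1))n}$ facets. For polynomially bounded integer demands, this bound is tight up to the constant in the exponent. We also introduce the three-block inequalities and characterize when they define facets. We use them to prove that the vertices of any rational polytope in the unit cube appear, up to a translation, as setup coefficients of facets of a unit-demand instance with polynomially many periods.

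**Keywords:** Lot-sizing; Product substitution; Facet defining inequalities; Convex hull; Universality

## 1. Introduction

In the two-item uncapacitated lot-sizing problem with one-way substitution (*2ULS*), two items are produced over $n$ periods, and item 1 may be delivered in place of item 2. Production of an item in a period requires a setup, and backlogging is not allowed. We study the convex hull $P$ of the feasible production and setup vectors.

For a single item, Barany, Van Roy and Wolsey [2] prove that the $(l,S)$-inequalities give the convex hull. With substitution, Balakrishnan and Geunes [1] give a dynamic program that is polynomial for two items, and Lang and Domschke [6] study reformulations for general substitution graphs. For the related serial multiechelon problem, Zhang, Küçükyavuz and Yaman [10] and Zhao and Zhang [11] obtain extended formulations and valid inequalities.

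The closest work is that of Yaman [9]. She introduces the $(l_1,l_2,S^1,S^2)$-inequalities, determines which of them define facets, and proves that they describe $P$, together with the trivial constraints, when $n=2$. She shows that they do not suffice for $n=3$, and proposes to look for the missing facets through the projection cone of a dynamic programming formulation. We know of no later description of $P$ in the original variables for any $n\ge3$.

We extend both her facet theorem and her convex hull theorem. Demands are positive throughout.

* For $n=3$, one additional closed-form family completes the description of $P$ (Theorem 5).
* For every $n$, $P$ is described by a family of potential inequalities (Theorem 4). This family is redundant, and its derivation uses the standard duality between dynamic programs and linear programs [7]. The next two results show how much of its complexity is unavoidable.
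* For every demand vector, $P$ has at least $n^{(1-o(1))n}$ facets, whereas there are fewer than $4^n$ $(l_1,l_2,S^1,S^2)$-inequalities. For polynomially bounded integer demands, the number of facets is $n^{\Theta(n)}$. Coefficients of size $2^{n/2-4}$ can be necessary with demands in $\{1,2\}$ (Theorem 1).
* We give necessary and sufficient conditions for a new family, the three-block inequalities, to define facets (Theorem 2). With unit demands, the facets in this family encode the vertices of arbitrary rational polytopes (Theorem 3). Hence a characterization of all facets of $P$ must contain a characterization of the vertices of every rational polytope.

The last result is in the spirit of the universality theorem of De Loera and Onn [5] for three-way transportation polytopes. Near-factorial numbers of facets are known for specially constructed 0/1-polytopes [4].

Section 2 presents the model. Section 3 contains the results on facets, followed by the two convex hull descriptions. Section 4 lists some open questions.

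## 2. The model and the $(l_1,l_2,S^1,S^2)$-inequalities

Let $T=\{1,\dots,n\}$, and let $d^i_t>0$ be the demand for item $i$ in period $t$. Put $D^i_{ab}=\sum_{t=a}^b d^i_t$, which is zero if $a>b$, and $D=D^1_{1n}+D^2_{1n}$.

We call the elements of $E=\{1,2\}\times T$ *lots* and write $o=(1,1)$. For $e=(i,t)$, we use $x_e$ and $x^i_t$ interchangeably, and likewise for other vectors. For $R\subseteq E$, let $x(R)=\sum_{e\in R}x_e$. Lot $(i,t)$ can serve demand $f=(i',t')$ if $i\le i'$ and $t\le t'$. Let $E_f$ be the set of lots that can serve $f$.

A vector $(x,y)$ is feasible if $y$ is binary and $x$ is obtained by splitting each demand $d_f$ among the lots $e\in E_f$ with $y_e=1$. By flow decomposition, the convex hull $P$ of these vectors is the *2ULS polytope* of [9]. By [9, Theorem 2], $P$ has dimension $4n-2$ and its affine hull is given by
$$x(E)=D,\qquad y_o=1. \tag{1}$$
The trivial inequalities are
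$$0\le y_e\le 1,\qquad 0\le x_e\le y_e\sum_{f:\,e\in E_f}d_f\qquad(e\in E). \tag{2}$$

Let $l_1\ge l_2$ be periods with $l_2<n$. Let $\mathcal A=\{(1,t):t\le l_1\}\cup\{(2,t):t\le l_2\}$, and let $o\in S\subseteq\mathcal A$. With $S^i=\{t:(i,t)\in S\}$, the $(l_1,l_2,S^1,S^2)$-inequality of [9] is the valid inequality
$$x(S)+\sum_{f\in\mathcal A}d_f\,y(E_f\setminus S)\ge d(\mathcal A). \tag{3}$$

Define $\bar y(R)=(1-y(R))^+$.

**Lemma 1.** *If $(x,y)$ satisfies (1)–(3), then*
$$x(E\setminus R)\ge\sum_{f\in E}d_f\,\bar y(R\cap E_f)\qquad\text{for all }R\subseteq E\setminus\{o\}. \tag{4}$$

**Proof.** The set $\mathcal A=\{f:y(R\cap E_f)\le1\}$ contains $(2,1)$, and it contains $E_f$ whenever it contains $f$. So it has the form above for some $l_1\ge l_2\ge1$. The right-hand side of (4) equals $\sum_{f\in\mathcal A}d_f(1-y(R\cap E_f))$. If $l_2<n$, apply (3) with $S=\mathcal A\setminus R$ and use $x\ge0$. If $l_2=n$, then (4) follows from (1) and (2). $\square$

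We write a general inequality as
$$hx\le\beta y+\gamma \tag{5}$$
and call $h_e$ the *height* of lot $e$. Using (1), we can bring it to a unique *normalized* form with $h_o=\beta_o=0$. If $Y\ni o$ is the set of open lots, the maximum of $hx$ is
$$G_h(Y)=\sum_{f\in E}d_f\max\{h_e:e\in Y\cap E_f\}.$$
Hence (5) is valid if and only if $G_h(Y)\le\beta(Y)+\gamma$ for all $Y\ni o$.

If (5) is valid and $\beta_e<0$, it remains valid when $y_e$ is replaced by 1. The new inequality and $y_e\le1$ imply the old one. So we may assume $\beta\ge0$ when proving that a system containing (2) describes $P$.

## 3. Polyhedral analysis

### 3.1. Blocks and tables

*Blocks* are nonempty sets $I,J,K\subseteq T$ with $\max I\le\min J$, $\max J\le\min K$ and $|J|,|K|\ge2$. Their lots are $(1,i)$ for $i\in I$, $(2,j)$ for $j\in J$, and $(1,k)$ for $k\in K$. Define
$$s=\max I,\quad t=\max J,\quad l=\max K-1,\qquad A_k=D^1_{kl},\quad B_j=D^2_{j,t-1},\quad C_k=D^2_{kl}.$$

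The *plan* $\pi(i,j,k)$ opens the lots $o,(1,i),(2,j),(1,k)$, and serves each demand from the last lot in this list that can serve it. If $h_o=0$, the value of $hx$ at this plan is
$$h^1_i\,(D^1_{il}+D^2_{i,t-1}-B_j-A_k)+h^2_j\,(D^2_{jl}-C_k)+h^1_k\,(D^1_{kn}+D^2_{kn}). \tag{6}$$

A *table* is a function on $I\times J\times K$ of the form
$$\sigma(i,j,k)=a_i(B_j+A_k)+b_jC_k+\lambda_i+\mu_j+\nu_k. \tag{7}$$
Tables form a vector space. A nonzero table $\sigma$ is *rigid* if every table that vanishes at all zeros of $\sigma$ is a multiple of $\sigma$.

**Lemma 2.** *Suppose that $1\notin I$ and $t<\min K$. For each nonnegative rigid table $\sigma$, there is a facet defining inequality of $P$ whose slack at every plan $\pi(i,j,k)$ is $\sigma(i,j,k)$.*

**Proof.** We first show that the convex hull $F$ of the plans is a face of $P$. Consider the face on which all lots other than $o$ and the lots of the blocks are closed. Give heights $0,1,2,3$ to $o$ and the lots of $I,J,K$, respectively. For $0<\eta<\min_f d_f$, put
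$$\beta^1_i=\eta+D^1_{i,s-1}+D^2_{i,s-1},\qquad \beta^2_j=\eta+B_j,\qquad \beta^1_k=\eta+2A_k+C_k,$$
and maximize $hx-\beta y$ over this face.

If a block has no open lot, opening its last lot costs $\eta$ and gains at least $\min_f d_f$. If a block has several open lots, all but the earliest are useless. So an optimal solution opens exactly one lot per block, and it is a plan because the four heights are distinct. At $\pi(i,j,k)$ we have
$$hx=(D^1_{in}+D^2_{in})+D^2_{jn}+(2D^1_{kn}+D^2_{kn}),$$
so all plans have the same objective value. Thus $F$ is a face.

By (6), the restrictions of affine functions to the plans are exactly the tables. Therefore the plans at the zeros of $\sigma$ span a facet $F'$ of $F$. Take a facet of $P$ that contains $F'$ but not $F$. By rigidity, its slack at the plans is a positive multiple of $\sigma$. $\square$

### 3.2. The number of facets and the size of their coefficients

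**Theorem 1.**

i. *For all positive demands and every integer $N\ge3$ with $4N\le n$, $P$ has at least $N^{n-4N}$ facets. In particular, it has at least $n^{(1-o(1))n}$ facets.*

ii. *For positive integer demands, $P$ has at most $(4nD)^{2n}$ facets.*

iii. *For every $n\ge9$, there are demands in $\{1,2\}$ and a facet of $P$ such that every inequality with integer coefficients defining this facet has a production coefficient of absolute value at least $2^{n/2-4}$.*

**Proof.** (i) Let $I=\{2,\dots,n-3N+2\}$. Let $J_0$ consist of the next $N-1$ periods and $K_0$ of the last $2N-1$ periods. Define
$$\delta=\min\{d^2_j:j,j+1\in J_0\},\qquad \delta'=\min\{d^1_k+d^1_{k+1}:k,k+2\in K_0\}.$$
We construct blocks $J,K$ and affine functions $g_1,\dots,g_N$ with slopes $c_1<\dots<c_N$. Their maximum $g$ will have the property that $g(B_j+A_k)$ is of the form $b_jC_k+\mu_j+\nu_k$.

*Case 1: $\delta<\delta'$.* Let $J$ consist of two consecutive periods attaining $\delta$, so that $B_j\in\{0,\delta\}$. Let $K$ consist of every second period of $K_0$, relabelled so that $A_1<\dots<A_N$. Then $C_1<\dots<C_N$ and $A_{r+1}-A_r>\delta$. Take $c_r=C_r$, and let $g_r$ and $g_{r+1}$ meet at $A_{r+1}$. Then
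$$g(B_j+A_k)=g_k(B_j+A_k)=g(A_k)+B_jC_k,$$
as required.

*Case 2: $\delta\ge\delta'$.* Let $J=J_0$, relabelled so that $B_1<\dots<B_{N-1}$. Let $K$ consist of three consecutive periods attaining $\delta'$, relabelled so that $0=A_0<A_1<A_2=\delta'$. Put
$$\alpha_1=\frac{A_1}{C_1},\qquad \alpha_2=\frac{A_2-A_1}{C_2-C_1},\qquad \rho=\frac{\alpha_1}{\alpha_2}.$$
Take $c_{r+1}-c_r=\rho^{r-1}$, and let $g_j$ and $g_{j+1}$ meet at $B_j+A_1$. Since $B_{j+1}-B_j\ge A_2$, we have $g=g_j$ on $[B_j,B_j+A_1]$ and $g=g_{j+1}$ on $[B_j+A_1,B_j+A_2]$.

A function $F(j,k)$ is of the form $b_jC_k+\mu_j+\nu_k$ if and only if
$$\frac{F(j,2)-F(j,1)}{C_2-C_1}-\frac{F(j,1)-F(j,0)}{C_1} \tag{8}$$
does not depend on $j$. For $F(j,k)=g(B_j+A_k)$, expression (8) equals $\alpha_2c_{j+1}-\alpha_1c_j$. This is constant by the choice of the slopes.

In both cases, each surjection $\chi:I\to\{1,\dots,N\}$ gives a nonzero, nonnegative table
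$$\sigma_\chi(i,j,k)=(g-g_{\chi(i)})(B_j+A_k).$$
We show that it is rigid. Let $\sigma'$ vanish at its zeros. Write $\sigma'=F'(j,k)-\ell_i(B_j+A_k)$, where each $\ell_i$ is affine and $F'(j,k)=b'_jC_k+\mu'_j+\nu'_k$.

Each $g_r$ equals $g$ at two distinct points of the form $B_j+A_k$. So $\ell_i$ depends only on $r=\chi(i)$. Denote it by $g'_r$ and its slope by $c'_r$. Every breakpoint of $g$ is of the form $B_j+A_k$, so $g'_r$ and $g'_{r+1}$ agree where $g_r$ and $g_{r+1}$ meet.

In Case 1, $\delta c'_r$ is the difference of the two values $F'(\cdot,r)$, so it is affine in $C_r$. In Case 2, (8) shows that $\alpha_2c'_{j+1}-\alpha_1c'_j$ is constant. In both cases $c'_r=\kappa c_r+\kappa_0$ for some constants $\kappa,\kappa_0$. Hence $g'_r=\kappa g_r+\ell$ for a single affine function $\ell$. Every pair $(j,k)$ occurs in a zero of $\sigma_\chi$, so $F'(j,k)=(\kappa g+\ell)(B_j+A_k)$. Thus $\sigma'=\kappa\sigma_\chi$.

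The zeros of $\sigma_\chi$ determine $\chi$, and there are at least $N^{|I|-N}\ge N^{n-4N}$ surjections. Lemma 2 gives that many distinct facets. For the asymptotic bound, take $N=\lfloor n/\log n\rfloor$.

(ii) We use the volume argument known for 0/1-polytopes (see [12]). At a vertex of $P$, each demand can be served by a single lot, so the vertices are integral. After deleting $x_o$ and $y_o$, the polytope is full-dimensional and has volume at most $D^{2n-1}/(2n-1)!$. Triangulate it using its vertices. Each simplex has volume at least $1/(4n-2)!$ and has $4n-1$ facets. So $P$ has at most $(4n-1)!\,D^{2n-1}/(2n-1)!\le(4nD)^{2n}$ facets.

(iii) Let $d^1_\tau=1$ and $d^2_\tau=2$ for all $\tau$, except that $d^2_{n-1}=1$. Put $N=\lfloor(n-3)/2\rfloor$. Let $K$ be the last three periods, $J$ the preceding $N-1$ periods, and $I$ the remaining periods other than 1. Then $|I|\ge N$, and Case 2 applies with $\rho=2$.

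Take the facet associated with some $\sigma_\chi$, and choose $i_r\in\chi^{-1}(r)$ for each $r$. By (6), in any inequality defining this facet, the differences of the heights $h^1_{i_r}$ are a common nonzero multiple of the differences of the slopes $c_r$. Hence
$$h^1_{i_N}-h^1_{i_1}=(2^{N-1}-1)(h^1_{i_2}-h^1_{i_1})\ne0 .$$
If $h$ is integral, one of its entries has absolute value at least $2^{N-2}\ge2^{n/2-4}$. $\square$

### 3.3. The three-block inequalities

Lemma 2 does not give all the coefficients of a facet. We now derive facets in closed form, using blocks with $1\in I$.

Every table has a unique representation (7) with $a_1=\lambda_1=b_t=\mu_t=0$. Indeed, the terms with these four parameters can be absorbed in the others. The remaining parameters are then read off successively from $\sigma(1,t,\cdot)$, $\sigma(1,j,\cdot)$ and $\sigma(i,t,\cdot)$. We use this representation from now on.

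Fix $i^*\in I\setminus\{1\}$, $j^*\in J\setminus\{t\}$ and $k^*\in K\setminus\{l+1\}$. For a table $\sigma$, put $\bar a=a_{i^*}$, $\bar b=b_{j^*}$ and $H=\bar a+\bar b$, and define
$$
\begin{aligned}
h^1_i&=a_i, & \beta^1_i&=a_i(D^1_{il}+D^2_{i,t-1})+\lambda_i && (i\in I),\\
h^2_j&=\bar a+b_j, & \beta^2_j&=\bar aB_j+b_jD^2_{jl}+\mu_j && (j\in J),\\
h^1_k&=H, & \beta^1_k&=HA_k+\bar bC_k+\nu_k-\nu_{l+1} && (k\in K),\\
h^2_\tau&=\bar a && && (t<\tau\le l),\\
h^1_\tau&=h^2_\tau=H && && (\tau>l).
\end{aligned}\tag{9}
$$
All other entries of $h$ and $\beta$ are zero, and
$$\gamma=\bar aD^2_{tl}+H(D^1_{l+1,n}+D^2_{l+1,n})+\nu_{l+1}.$$
The map $\sigma\mapsto(h,\beta,\gamma)$ is linear. The resulting inequality (5) is normalized and has $\beta^2_t=\beta^1_{l+1}=0$. Substitution in (6) shows that its slack at $\pi(i,j,k)$ is $\sigma(i,j,k)$.

We call $\sigma$ *anchored* if

* $\bar a>0$ and $0<a_i<\bar a$ for all $i\in I\setminus\{1,i^*\}$,
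* $\bar b>0$ and $0<b_j<\bar b$ for all $j\in J\setminus\{t,j^*\}$,
* $\sigma(i^*,t,l+1)=\sigma(1,j^*,l+1)=\sigma(1,t,k^*)=0$.

The inequality of an anchored table is a *three-block inequality*.

**Theorem 2.** *For all positive demands, the three-block inequality of an anchored table $\sigma$ is valid for $P$ if and only if $\sigma\ge0$. It is facet defining if and only if $\sigma$ is nonnegative and rigid.*

**Proof.** Validity implies $\sigma\ge0$, since the plans are feasible. Conversely, suppose that $\sigma\ge0$. Varying one index in each of the three prescribed zeros gives
$$\lambda_i\ge-a_iB_{j^*},\qquad \mu_j\ge-b_jC_{k^*},\qquad \nu_k-\nu_{l+1}\ge-\bar aA_k .$$
Since $B_{j^*}\le D^2_{s,t-1}$ and $C_{k^*}\le D^2_{tl}$, it follows that
$$\beta^1_i\ge h^1_i(D^1_{i,s-1}+D^2_{i,s-1}),\qquad \beta^2_j\ge h^2_jD^2_{j,t-1},\qquad \beta^1_k\ge0. \tag{10}$$

Let $Y\ni o$. We may add $(2,t)$ and $(1,l+1)$ to $Y$ at no cost. Among the lots in $Y$, choose a highest lot $(1,i)$ of $I$, a highest lot $(2,j)$ of $J$, and the earliest lot $(1,k)$ of $K$.

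Suppose that a demand of period $\tau$ can be served by a lot $e\in Y$ that is higher than the lot serving it in $\pi(i,j,k)$. Then $\tau<k$ and $h_e>0$. If $e$ is a lot of item 1, it belongs to block $I$, and $\tau<i\le s$. If $e$ is a lot of item 2, then $\tau<j\le t$, so $e$ belongs to block $J$. In both cases $e$ is not one of the chosen lots, and by (10) its total contribution on such demands is at most $\beta_e$. Hence
$$\beta(Y)+\gamma-G_h(Y)\ge\sigma(i,j,k)\ge0 .$$

Now suppose that $\sigma$ is also rigid. The face defined by the inequality is proper, as $\sigma\neq0$. Let $h'x=\beta'y+\gamma'$ be a normalized equation that holds on this face. The face contains
$$\pi_1=\pi(i^*,t,l+1),\qquad \pi_2=\pi(1,j^*,l+1),\qquad \pi_3=\pi(1,t,k^*).$$
A solution stays in the face if we open a lot with $\beta_e=0$, or shift demand between open lots of equal height. These operations give the following.

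1. Opening lots in $\pi_1$ shows that $\beta'_e=0$ outside the blocks. Opening $(2,t)$ in $\pi_2$ and $(1,l+1)$ in $\pi_3$ shows that $\beta'$ vanishes at these two lots as well.
2. In $\pi_2$, lot $o$ serves the demand for item 1 up to period $l$. In $\pi_3$, it serves the demand for item 2 before period $t$. So $h'_e=0$ for every lot $e$ of height zero.
3. In $\pi_1$, lot $(2,t)$ serves the demand for item 2 in periods $t,\dots,l$. So $h'$ takes the same value at $(1,i^*)$ and at all $(2,\tau)$ with $t\le\tau\le l$.
4. Shifting demand $(2,n)$ in $\pi_2$ shows that $h'$ takes a common value $H'$ at $(2,j^*)$ and at all lots after period $l$.
5. Every $k\in K$ occurs in a zero of $\sigma$. Otherwise the indicator function of $k$ would be a multiple of $\sigma$, contradicting $\bar a>0$. Shifting demand $(2,n)$ in the corresponding plan shows that $h'$ equals $H'$ at $(1,k)$.

Thus $h'$ has the pattern in (9). Solving for $\lambda',\mu',\nu'$, we see that $(h',\beta',\gamma')$ is the image of a table $\sigma'$. This table vanishes at the zeros of $\sigma$, so it is a multiple of $\sigma$. Hence the face is a facet.

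Finally, suppose that $\sigma\ge0$ is not rigid. Let $\sigma'$ vanish at its zeros without being a multiple of it. For small $\epsilon>0$, both $\sigma\pm\epsilon\sigma'$ are anchored and nonnegative. The inequality of $\sigma$ is then the average of two valid normalized inequalities that are not multiples of it. So it does not define a facet. $\square$

For unit demands, we index $J$ by $p=B_j=t-j$ and $K$ by $q=A_k=C_k=l+1-k$. Let $\psi(r)=r(r-1)/2$. This function is nonnegative on the integers and vanishes only at 0 and 1. The same fact underlies classical inequalities for the Boolean quadric polytope [3,8]. We also use the identity $\psi(r+r')=\psi(r)+\psi(r')+rr'$.

**Corollary 1.** *Let all demands be 1. Let $a_1=0$ and $a_2=N\ge1$, and let $a_3,\dots,a_s$ be integers whose set of values is $\{1,\dots,N-1\}$. For $n\ge s+2N$, take $I=\{1,\dots,s\}$, $J=\{s,\dots,s+N\}$ and $K=\{s+N,\dots,s+2N\}$. Then the three-block inequality of $\sigma(i,p,q)=\psi(a_i+p+q-N)$ defines a facet of $P$.*

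**Proof.** By the identity above, $\sigma$ is a table with parameters $a_i$ and $b_p=p$. It is nonnegative, and it is anchored at $i^*=2$, $p=N$ and $q=N$.

Let $\sigma'$ vanish at its zeros, and put $F(p,q)=\sigma'(1,p,q)=b'_pq+\mu'_p+\nu'_q$. The $a_i$ take all values $0,\dots,N$, so $F(p,q)$ equals some $g(p+q)$ whenever $p+q\le N+1$. Then $g(q+1)-g(q)=b'_1q+\mu'_1$, so $g$ is a polynomial of degree at most two. It vanishes at $N$ and $N+1$. After subtracting a multiple of $\sigma$, we may therefore assume that $g=0$.

Now $\nu'=0$ and $F(p,0)=F(p,1)=0$ for all $p$, so $F=0$. Each $\sigma'(i,\cdot,\cdot)$ is then an affine function of $p+q$ with two roots. Hence $\sigma'=0$. $\square$

**Example 1.** For $N=1$, $s=2$ and $n=4$, Corollary 1 gives the facet defining inequality
$$x^1_2+2x^1_3+2x^1_4+2x^2_2+x^2_3+2x^2_4\le 2y^1_2+2y^1_3+2y^2_2+6 .$$

### 3.4. Universality of the facets

**Theorem 3.** *Let $Q\subseteq[0,1]^{m_0}$ be a polytope given by rational inequalities. In polynomial time, one can compute a horizon $n$ of polynomial length and a normalized inequality*
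$$h(\xi)\,x\le\beta(\xi)\,y+\gamma(\xi) \tag{11}$$
*for the $n$-period instance with unit demands, depending affinely on $\xi\in[0,1]^{m_0}$, such that:*

i. *the coefficient of $x^1_n$ is a positive constant, and $m_0$ of the setup coefficients are $c_1+\xi_1,\dots,c_{m_0}+\xi_{m_0}$ for integer constants $c_i$;*

ii. *(11) is valid for $P$ if and only if $\xi\in Q$;*

iii. *(11) defines a facet of $P$ if and only if $\xi$ is a vertex of $Q$.*

We first bring $Q$ to a normal form. As in the first step of [5], we remove large coefficients by binary expansion. For $z\in\mathbb R^m$, put $z_0=0$ and $[u,v,w]=z_u-2z_v+z_w+1$.

**Lemma 3.** *In polynomial time, one can compute a polyhedron*
$$Z=\{z\in\mathbb R^m:[u_r,v_r,w_r]\ge0,\ r=1,\dots,M\},\qquad u_r,v_r,w_r\in\{0,\dots,m\},$$
*and an affine map $z:[0,1]^{m_0}\to[0,2]^m$ with $z_i(\xi)=\xi_i$ for $i\le m_0$, such that $z(\xi)\in Z$ if and only if $\xi\in Q$, and $z(Q)$ is a face of $Z$.*

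**Proof.** Start with the variables $z_i=\xi_i$. We use three operations, in which $v$ and $v'$ are new indices.

* The equation $[v,v,0]=0$ creates the constant $z_v=1$.
* The equations $[u,v',w]=[v,v',v]=0$ create the average $z_v=(z_u+z_w)/2$.
* The equation $[w,v',w]=0$ and the inequality $[u,v',w]\ge0$ express $z_u\ge z_w$.

Write each inequality of $Q$ as a comparison of two nonnegative integer combinations of $1,\xi_1,\dots,\xi_{m_0}$, with coefficients below $2^b$. A term $c\,\xi_i/2^b$ or $c/2^b$ is created by $b$ averaging steps, following the binary digits of $c$. Average the terms of each side along a complete binary tree, padding with $z_0$ and using the same depth on both sides. Then compare the two results.

The equations determine all variables as affine functions of $\xi$, with values in $[0,3/2]$ on the unit cube. Let $Z$ be obtained by relaxing each equation $[\cdot]=0$ to $[\cdot]\ge0$. $\square$

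**Proof of Theorem 3.** Take $Z$ from Lemma 3. For $z\in[0,2]^m$, we construct an anchored table $\sigma_z$ that depends affinely on $z$. It will be nonnegative exactly when $z\in Z$, and in that case rigid exactly when $z$ is a vertex of $Z$.

*Construction.* Put $\Lambda=10(m+1)$, $L=(M+1)\Lambda$ and $N=3L$. Consider the list of triples
$$(0,0,0),\ (0,0,1),\ (M+1,0,0),\ (M+1,0,1),\qquad (r,u_r,0),\ (r,v_r,1),\ (r,w_r,2)\quad(1\le r\le M).$$
Let $\mathcal P$ consist of $N$ and the numbers $r\Lambda-10u+e$ for $(r,u,e)$ in this list. The latter numbers lie in $[0,L+1]$ and include $0,1,L,L+1$. With $q_v=2L+10v$ and $\delta_r=2L+r\Lambda$, let
$$\mathcal Q=\{0,\dots,L+1\}\cup\{q_0,\dots,q_m\}\cup\{N\},\qquad \Delta=\{0,\dots,2L-1\}\cup\{\delta_1,\dots,\delta_{M+1}\}.$$
Note that $\delta_{M+1}=N$.

Put $s=|\Delta|$, $t=s+N$ and $n=l+1=t+N$. Take $J=\{t-p:p\in\mathcal P\}$ and $K=\{n-q:q\in\mathcal Q\}$. Label the periods of $I=\{1,\dots,s\}$ by the elements of $\Delta$, giving period 1 the label $N$. Define
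$$\sigma_z(\delta,p,q)=\psi(\varepsilon)+\zeta_q-\theta_\delta(\varepsilon),\qquad \varepsilon=p+q-\delta. \tag{12}$$
Here $\zeta_{q_v}=z_v$ for $1\le v\le m$, and $\theta_{\delta_r}(\varepsilon)=(1-\varepsilon)z_{u_r}+\varepsilon z_{v_r}$ for $1\le r\le M$. All other $\zeta_q$ and $\theta_\delta$ are zero.

This is a table with $b_p=p$ and $\nu_q=\psi(q-N)+\zeta_q$. The parameter $a_\delta$ is $N-\delta$ minus the slope of $\theta_\delta$. That slope has absolute value at most 2, so $\sigma_z$ is anchored at $\delta=0$, $p=N$ and $q=N$. By (9), we have $h^1_n=2N$, and the setup coefficient of the lot labelled $q_v$ is an integer constant plus $z_v$.

*Signs and zeros.* If $p=r'\Lambda-10u+e$ comes from the list, then
$$p+q_v-\delta_r=10\big((r'-r)(m+1)+v-u\big)+e. \tag{13}$$
This has absolute value at least 8 unless $r'=r$ and $u=v$.

First let $\delta<2L$ or $\delta=N$. Then $\sigma_z=\psi(\varepsilon)+\zeta_q\ge0$. Moreover, $\varepsilon\in\{0,1\}$ cannot occur with $q=q_v$ and $v\ge1$. This is clear if $\delta<2L$ or $p=N$, and otherwise it follows from (13). So the zeros for these $\delta$ are exactly the triples with $\varepsilon\in\{0,1\}$.

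Next let $\delta=\delta_r$ with $r\le M$. The three listed triples $(r,u,e)$ give pairs $(p,q_u)$ with $\varepsilon=0,1,2$. At these pairs, $\sigma_z$ equals $0$, $0$ and $[u_r,v_r,w_r]$, respectively. Every other pair has $|\varepsilon|\ge8$. Indeed, $\varepsilon\ge\Lambda$ if $p=N$ or $q=N$, and $\varepsilon\le2-\Lambda$ if $p,q\le L+1$, while (13) covers the remaining pairs. At all these other pairs,
$$\sigma_z\ge|\varepsilon|(|\varepsilon|-1)/2-2-2|\varepsilon|>0 .$$
Hence $\sigma_z\ge0$ if and only if $z\in Z$.

*Rigidity.* Let $z\in Z$. For $(\kappa,z')\in\mathbb R\times\mathbb R^m$, define $\sigma_{\kappa,z'}$ by replacing $\psi$ with $\kappa\psi$ and $z$ with $z'$ in (12). This map is linear and injective. By the list of zeros above, $\sigma_{\kappa,z'}$ vanishes at the zeros of $\sigma_z$ if and only if
$$z'_{u_r}-2z'_{v_r}+z'_{w_r}+\kappa=0\quad\text{for every constraint } r \text{ of } Z \text{ that is tight at } z. \tag{14}$$
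The solution space of (14) contains $(1,z)$, and it is one-dimensional exactly when $z$ is a vertex of $Z$. It remains to show that every table $\sigma'$ vanishing at the zeros of $\sigma_z$ is of the form $\sigma_{\kappa,z'}$.

Put $F(p,q)=\sigma'(N,p,q)=b'_pq+\mu'_p+\nu'_q$. The zeros with $\delta<2L$ show that $F$ depends only on $p+q$ when $p+q\le2L$. As in Corollary 1, the rows $p=0,1$ show that $F(p,q)=g(p+q)$ for $p+q\le L+2$, where $g$ is a polynomial of degree at most two.

For $p\ne N$, both $F(p,q)-F(0,q)$ and $g(p+q)-g(q)$ are affine in $q$, and they agree at $q=0,1$. Hence, for all $p\neq N$ and all $q$,
$$F(p,q)=g(p+q)+\zeta'_q,\qquad\text{where }\zeta'_q=\nu'_q-g(q). \tag{15}$$
Here $\zeta'_q=0$ for $q\le L+1$. We now obtain successively:

* $\zeta'_{2L}=0$, from $F(0,2L)=F(L,L)$;
* $g=\kappa\,\psi(\cdot-N)$ for some $\kappa$, from $F(L,2L)=F(L+1,2L)=0$;
* $\zeta'_N=0$, from $F(0,N)=0$;
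* equation (15) for $p=N$, from $F(N,0)=F(N,1)=0$.

Put $z'_v=\zeta'_{q_v}$. For each $\delta$, the difference $\sigma'-\sigma_{\kappa,z'}$ is an affine function of $p+q$. It vanishes at $p+q=\delta$ and at $p+q=\delta+1$. Both sums are attained: use $p\in\{0,L\}$ if $\delta<2L$, and the list otherwise. So $\sigma'=\sigma_{\kappa,z'}$.

Let (11) be the three-block inequality of $\sigma_{z(\xi)}$. The result follows from Theorem 2 and Lemma 3. $\square$

### 3.5. Description of the convex hull for any number of periods

The next description projects a dynamic program of the type in [1].

Order the lots as $(1,1),(2,1),(1,2),(2,2),\dots$. A *state* is a pair $(u,v)$, where $u$ is a lot of item 1 and $v$ is any lot. It records the current sources of the two demands. Fix $h$ with $h_o=0$. If a lot $e=(i,t)$ comes after both $u$ and $v$, opening it leads to the state $(u',v')$ given by
$$u'=\begin{cases}e&\text{if } i=1 \text{ and } h_e>h_u,\\ u&\text{otherwise,}\end{cases}\qquad v'=\begin{cases}e&\text{if } h_e>h_v,\\ v&\text{otherwise.}\end{cases}$$
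The gain of this step is $w(u,v,e)=(h_{u'}-h_u)D^1_{tn}+(h_{v'}-h_v)D^2_{tn}$.

For a nonnegative function $\varphi$ on the states, the *potential inequality* is
$$hx\le\varphi(o,o)+\sum_{e\ne o}y_e\max_{u,v\text{ before }e}\big(w(u,v,e)+\varphi(u',v')-\varphi(u,v)\big)^+ . \tag{16}$$

**Theorem 4.** *For every $n$ and all positive demands, $P$ is described by (1), (2) and the potential inequalities. For integer demands, it suffices to take $h$ and $\varphi$ integral with $O(n\log(nD))$ bits per entry.*

**Proof.** Open the lots of $Y\setminus\{o\}$ in order, starting from $(o,o)$. The gains add up to $G_h(Y)$. The potential differences telescope and the last potential is nonnegative, so (16) is valid.

Conversely, let (5) be valid and normalized, with $\beta\ge0$. Let $\varphi(u,v)$ be the largest value of total gain minus total setup cost $\beta$ that can be obtained from $(u,v)$ by opening, in order, a possibly empty set of later lots. Then $\varphi\ge0$ and $\varphi(o,o)\le\gamma$. Moreover,
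$$w(u,v,e)+\varphi(u',v')-\varphi(u,v)\le\beta_e .$$
This follows from the definition of $\varphi$ if the state changes, and otherwise the left-hand side is zero. Hence (16) and $y\ge0$ imply (5).

For integer demands, the vertices of $P$ are integral with entries at most $D$. By Cramer's rule, each facet has integer coefficients with $O(n\log(nD))$ bits. The same then holds for $\varphi$. $\square$

By Theorem 1(iii), the bound on the number of bits is optimal up to a factor $O(\log n)$ for demands in $\{1,2\}$.

### 3.6. Description of the convex hull for three periods

Let $n=3$, and write $u=(1,2)$, $w=(1,3)$ and $e_\tau=(2,\tau)$. We abbreviate $V\cup\{e\}$ to $V+e$. For nonempty $V\subseteq\{e_1,e_2\}$, define the affine functions
$$
\begin{aligned}
W(V)&=x\big(E\setminus(V+w)\big)-d^1_1-d^1_2-d^1_3(1-y_w)-d^2_1\big(1-y(V\cap\{e_1\})\big),\\
U(V)&=x\big(E\setminus(V+u+w+e_3)\big)-d^1_1-d^1_2(1-y_u)-d^2_1\big(1-y(V\cap\{e_1\})\big).
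\end{aligned}
$$
By Lemma 1, every solution of (1)–(3) satisfies
$$W(V)\ge d^2_2\,\bar y(V)+d^2_3\,\bar y(V+w),\qquad U(V)\ge d^1_3\,\bar y(\{u,w\})+d^2_2\,\bar y(V+u). \tag{17}$$

For nonempty $V_1,V_2,V_3\subseteq\{e_1,e_2\}$ with $V_1\subseteq V_2$, the *triangle inequality* is
$$
\begin{aligned}
&\frac{W(V_1)-d^2_2\,\bar y(V_1)}{d^2_3}+\frac{U(V_2)-(d^1_3-d^2_2)^+\,\bar y(\{u,w\})}{d^2_2}\\
&\qquad+\Big(\frac1{d^1_3}-\frac1{d^2_2}\Big)^{+}\big(U(V_3)-d^2_2\,\bar y(V_3+u)\big)+y(V_2+u+w)\ \ge\ 2 .
\end{aligned}\tag{18}
$$
Each term $\bar y(R)$ has a nonpositive coefficient, and at most two of these coefficients are nonzero. So (18) is equivalent to at most four linear inequalities, obtained by replacing each $\bar y(R)$ by $0$ or by $1-y(R)$.

**Example 2.** Let the demands be arbitrary. Take $y_o=1$, $y_u=y_w=y_{e_2}=1/2$ and $y_{e_1}=y_{e_3}=0$. Let each of $u,w,e_2$ supply half of every demand that it can serve, except that $u$ supplies nothing to $(2,3)$. Let $o$ supply the rest. Each lot $e$ supplies at most $d_fy_e$ to each demand $f$, so (1)–(3) hold. For $V_1=V_2=V_3=\{e_2\}$, we have $W=d^2_2/2$ and $U=0$, and the left-hand side of (18) is $3/2$. Thus (1)–(3) fail to describe $P$ for every positive demand vector.

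Our proof represents setups by events, in the manner of Zuckerberg [13]. We need the following form of the triangle inequality for three events (compare Padberg [8]). The probability space is $[0,1]$.

**Lemma 4.** *Let $q_1,q_2,q_3\in[0,1]$ have sum $\Sigma$. Let $\zeta_{12},\zeta_{13},\zeta_{23}$ satisfy $\zeta_{ij}\ge(1-q_i-q_j)^+$ and have sum at least $2-\Sigma$. Then there are three events with probabilities $q_1,q_2,q_3$ such that events $i$ and $j$ both fail with probability at most $\zeta_{ij}$, and all three fail with probability $(1-\Sigma)^+$.*

**Proof.** If $\Sigma\le1$, take disjoint events. If $\Sigma\ge2$, take events with disjoint complements.

Otherwise, the sum of any zero, one, two or three of the numbers $1-q_i-q_j$ is at most $2-\Sigma$. So we can decrease the $\zeta_{ij}$, keeping their lower bounds, until their sum is $2-\Sigma$. For $\{i,j,k\}=\{1,2,3\}$, give probability $\zeta_{ij}$ to the outcome that only $k$ occurs. Give probability $\zeta_{ij}-(1-q_i-q_j)$ to the outcome that exactly $i$ and $j$ occur. These six numbers sum to 1 and have the required marginals. $\square$

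**Theorem 5.** *For $n=3$ and all positive demands, $P$ is described by (1)–(3) and the triangle inequalities (18).*

**Proof.** By (17), the left-hand side of (18) is at least
$$\bar y(V_1+w)+\bar y(V_2+u)+\bar y(\{u,w\})+y(V_2+u+w).$$
For binary $y$ this is at least 2, because no lot belongs to all three sets $V_1+w$, $V_2+u$ and $\{u,w\}$. So (18) is valid.

Now let $(x,y)$ satisfy (1)–(3) and (18). Let (5) be a valid normalized inequality with $\beta\ge0$. We show that $(x,y)$ satisfies it.

*Reduction to a random setup set.* Lot $e_3$ can serve only its own demand. So (5) stays valid if we decrease $h_{e_3}$ by $\beta_{e_3}/d^2_3$ and set $\beta_{e_3}=0$. It also stays valid if we then raise all negative heights to zero, since this does not change $G_h$. By (2), the new inequality implies the old one. We may therefore assume that $\beta_{e_3}=0$ and $h\ge0$.

Order $u,w,e_1,e_2$ by nonincreasing height, and call the initial segments of this order *prefixes*. We construct a random set $Y$ that always contains $o$ and $e_3$, and contains each other lot $e$ with probability $y_e$. Write $\omega(R)=\Pr(Y\cap R=\emptyset)$. We require, for every prefix $R$,
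$$x\big(E\setminus(R+e_3)\big)\ge\sum_{f\ne e_3}d_f\,\omega(R\cap E_f), \tag{19}$$
$$x(E\setminus R)\ge\sum_{f\ne e_3}d_f\,\omega(R\cap E_f)+d^2_3\,\omega(R). \tag{20}$$

This suffices. For $\theta>0$, the level set $R_\theta=\{e:h_e\ge\theta\}$ is a prefix, possibly with $e_3$ added. So (1), (19) and (20) give $x(R_\theta)\le\sum_fd_f\Pr(Y\cap R_\theta\cap E_f\ne\emptyset)$. Integrating over $\theta$ yields
$$hx\le\mathbb E\,G_h(Y)\le\mathbb E\,\beta(Y)+\gamma=\beta y+\gamma .$$

Call a set $R\subseteq\{u,w,e_1,e_2\}$ *exact* if $\omega(R)=\bar y(R)$. Sets with at most one element are exact. By Lemma 1, (19) holds if $R\cap\{u,w\}$ and $R\setminus\{w\}$ are exact. If $R$ is exact as well, (20) also holds.

We use the following *greedy step*. Suppose that the events of the lots in a chain of sets are already defined, and $e$ is a new lot. The events $Y\cap R=\emptyset$, for $R$ in the chain, are nested. Filling them from the smallest one outwards, we can choose the event of $e$ so that $\omega(R+e)=(\omega(R)-y_e)^+$ for all $R$ in the chain. In particular, $R+e$ is exact if $R$ is.

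Let $V$ be the set of lots among $e_1,e_2$ that precede $u$.

*Case 1: $u$ precedes $w$, or $V=\emptyset$.* Add $u,e_1,e_2$ by greedy steps in the given order, so that their initial segments are exact. The set $\{u\}$ and the sets $R\setminus\{w\}$, for prefixes $R\ni w$, form a chain of exact sets. Add $w$ by a greedy step on this chain. All the required sets are then exact.

*Case 2: $w$ precedes $u$, and $V\ne\emptyset$.* Below, $V'$ ranges over the nonempty subsets of $\{e_1,e_2\}$. Define
$$
\begin{aligned}
\zeta_w&=\min_{V'\subseteq V}\frac{W(V')-d^2_2\,\bar y(V')}{d^2_3},\\
\zeta_0&=\begin{cases}\bar y(\{u,w\})&\text{if } d^1_3\ge d^2_2,\\[2pt] \displaystyle\min_{V'\supseteq V}\frac{U(V')-d^2_2\,\bar y(V'+u)}{d^1_3}&\text{otherwise,}\end{cases}\\
\zeta_u&=\min_{V'\supseteq V}\Big\{\frac{U(V')-d^1_3\,\zeta_0}{d^2_2}+y(V'\setminus V)\Big\}.
\end{aligned}
$$
By (17) and the definition of $\zeta_0$,
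$$U(V')-d^1_3\,\zeta_0\ge d^2_2\,\bar y(V'+u)\ge0\qquad\text{for all }V'\supseteq V. \tag{21}$$
From (17) and (21) we obtain $\zeta_w\ge\bar y(V+w)$, $\zeta_0\ge\bar y(\{u,w\})$ and $\zeta_u\ge\bar y(V+u)$. Apply (18) with $V_1,V_2,V_3$ attaining the minima in $\zeta_w,\zeta_u,\zeta_0$, respectively, where $V_3$ is arbitrary if $d^1_3\ge d^2_2$. This gives
$$\zeta_w+\zeta_u+\zeta_0\ge2-y(V+u+w).$$

Hence Lemma 4 applies to the probabilities $y_u$, $y_w$ and $\min\{1,y(V)\}$. (If $y(V)>1$, its condition on the sum already follows from $\zeta_0\ge1-y_u-y_w$.) Let $\Omega_u,\Omega_w,\Omega_V$ be the resulting events. We define the events of $e_1$ and $e_2$ as follows.

* If $V=\{e\}$, take $\Omega_e=\Omega_V$. Add the other lot by a greedy step on the chain $V+u\subseteq V+u+w$.
* If $V=\{e,e'\}$ with $e$ first, choose $\Omega_e\subseteq\Omega_V$ with as much of it as possible outside $\Omega_w$. Then choose $\Omega_{e'}$ with $\Omega_V\setminus\Omega_e\subseteq\Omega_{e'}\subseteq\Omega_V$. This gives $\omega(\{e,w\})=\max\{\omega(V+w),\bar y(\{e,w\})\}$.

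In both situations $V$ is exact, and
$$\omega(V+w)\le\zeta_w,\qquad \omega(V+u)\le\zeta_u,\qquad \omega(\{u,w\})\le\zeta_0 .$$
There are three types of prefixes.

1. $R\subseteq V$ or $R=\{w\}$. All the required sets are exact.

2. $R=V'+w$ with $\emptyset\ne V'\subseteq V$. Since $V'$ is exact, (19) holds. Condition (20) reads $W(V')\ge d^2_2\,\bar y(V')+d^2_3\,\omega(V'+w)$. It follows from $\omega(V'+w)\le\max\{\zeta_w,\bar y(V'+w)\}$, the definition of $\zeta_w$ and (17).

3. $R=V'+u+w$ with $V'\supseteq V$. Condition (19) reads $U(V')\ge d^1_3\,\omega(\{u,w\})+d^2_2\,\omega(V'+u)$. It holds because, by (21),
$$\omega(V'+u)\le\big(\zeta_u-y(V'\setminus V)\big)^+\le\big(U(V')-d^1_3\,\zeta_0\big)/d^2_2 .$$
If $y(V+u+w)\ge1$, then $\omega(R)=0$ by Lemma 4, and (20) follows from (19) and $x\ge0$. Otherwise the events of the lots in $V+u+w$ are disjoint. All the required sets are then exact, and (20) holds again. $\square$

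## 4. Concluding remarks

The two-period description of [9] extends to three periods with one further family of inequalities. For longer horizons, the potential inequalities give a complete description. Theorems 1 and 3 show that any complete description in the original variables must be superexponentially large and must encode arbitrary rational polytopes.

The proofs use only the product order on $\{1,2\}\times T$. Exchanging the two coordinates, the results also hold for two periods and $n$ items, where each item can replace every item of higher index.

Three questions remain. We have not determined exactly which of the linear inequalities in (18) define facets. For unit demands, the number of facets lies between $n^{(1-o(1))n}$ and $n^{(4+o(1))n}$, and the right constant in the exponent is open. Finally, we have not tested whether the inequalities of Corollary 1 close the small duality gaps reported in [9].
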